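# Tame State Tracking: Exact-Arithmetic Depth and Rank Limits for Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks gain parallelism by restricting their transition matrices, and this restriction limits state tracking. For deep models, the known proofs assume either finite precision or the unproved separation $\mathsf{TC}^0\ne\mathsf{NC}^1$. We prove lower bounds with neither assumption. Our networks have real parameters, exact arithmetic, unbounded states, and arbitrary feedforward blocks built from the standard nonlinearities. The first result is an exact accuracy law. Among diagonal networks with $L$ layers of complex gates and any number of layers of nonnegative gates, the best long-run accuracy on the word problem of a finite group $G$ is
$$
\frac{1}{|G^{(L)}|},
$$
where $G^{(L)}$ is the $L$-th derived subgroup. Hence no diagonal network of any depth beats chance on $A_5$, and nonnegative gates cannot beat chance on parity. The second result concerns diagonal-plus-low-rank transitions. For every finite nonabelian simple group, we determine the rank that one layer needs to within a factor of eight, at any width and with any number of heads. For large symmetric groups this gives
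$$
\frac{n-1}{8}\le r_1(S_n)\le n-2,
$$
while the least rank with two or more layers is exactly one.

## 1 Introduction

A recurrent state can be limited by the number of bits it holds or by the algebra of its updates. Expressivity theory usually imposes both limits together, which makes it hard to tell which one causes a failure. The distinction matters for design: the first limit calls for better numerics, and the second calls for a different architecture.

Selective state-space models such as Mamba (Gu and Dao, 2023) are the main example. Each layer computes
$$
h_t=\Lambda_th_{t-1}+b_t,
$$
where the diagonal matrix $\Lambda_t$ and the vector $b_t$ depend on the token and on the lower layers. Delta-rule models add a low-rank term to $\Lambda_t$. At logarithmic precision, diagonal models cannot compose permutations unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Merrill et al., 2024). Unconditional bounds are known at finite precision (Sarrof et al., 2024; Grazzi et al., 2025; Shakerinava et al., 2026). These results leave a basic question open:

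> If arithmetic is exact and width is unrestricted, how much depth and how much rank does a linear recurrent network need to track a finite group?

We answer the depth question exactly for diagonal networks. We answer the one-layer rank question up to a constant factor for simple and symmetric groups. Our only assumption on the gates and the decoder is that they are *tame*. This class contains every finite network built from ReLU, GELU, SiLU, softmax, normalization and hard thresholds.

The difficulty is that one real coordinate can store the whole input history. Different words then never reach the same state, so pigeonhole arguments fail. Continuity arguments also fail, because later layers can magnify arbitrarily small differences. We use order instead. Once its accumulated phase is divided out, a diagonal coordinate evolves by order-preserving maps. Tameness lets us compactify the state space while keeping this order and making every gate continuous. In the stationary limit the ordered coordinates carry no information beyond the input sequence and the phases.

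**Contributions.**

1. We prove that the optimal long-run accuracy with $L$ phase layers is $1/|G^{(L)}|$ (Theorem 4.1). The bound is unconditional and holds on random inputs. It also covers nonlinear monotone recurrences.
2. We classify the regular languages recognized in exact arithmetic. Nonnegative diagonal networks recognize exactly the star-free ones. Complex diagonal networks recognize exactly those whose syntactic monoid contains only solvable groups (Corollary 4.5).
3. We show that a one-layer tracker of a simple group can be reduced to a finite field. This gives the exact head width, and the rank up to a factor of eight (Theorem 5.1).
4. We show that tameness cannot be dropped, and that one published finite-precision bound becomes false in exact arithmetic (Section 2.4).

## 2 Background

### 2.1 Word problems and accuracy

Let $G$ be a finite group and $\Sigma\subseteq G$ a generating set. For a word $w=\sigma_1\cdots\sigma_t$, put $\phi(w)=\sigma_t\cdots\sigma_1\in G$. A model *tracks* $G$ if it outputs $\phi(w)$ after every nonempty word $w$. For independent uniform tokens from $\Sigma$, its token-level accuracy is
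$$
\operatorname{Acc}_T=\frac1T\sum_{t=1}^T\Pr\bigl[\text{the output at time }t\text{ is }\phi(\sigma_1\cdots\sigma_t)\bigr].
$$
The derived series is $G^{(0)}=G$ and $G^{(\ell+1)}=[G^{(\ell)},G^{(\ell)}]$. The group is solvable if some $G^{(\ell)}$ is trivial. We write $\mathbb T$ for the complex unit circle.

### 2.2 Tame maps

Fix an o-minimal expansion of the real field that contains the exponential function. A set or map is *tame* if it is definable in this structure with real parameters. We identify $\mathbb C$ with $\mathbb R^2$.

One such structure contains the exponential, the Gaussian error function, and sine and cosine on bounded intervals (van den Dries et al., 1994; Speissegger, 1999). With this choice, all the nonlinearities listed in the introduction are tame, as are $\tanh$, softplus, division, argmax and finite lookup tables. A gate $e^{i\theta}$ is tame when its angle is tame and bounded. Boundedness holds if the angle is clipped or is a continuous function of a normalized input.

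We use three standard facts (van den Dries, 1998).

- **(T1)** A set described by a first-order formula in tame sets and maps is tame.
- **(T2)** For tame $D\subseteq\mathbb R^k\times\mathbb R$, there is an $N$ such that every fiber $\{y:(z,y)\in D\}$ is a union of at most $N$ points and intervals.
- **(T3)** For nonempty tame $D$, the set $\overline D\setminus D$ has smaller dimension than $D$. Consequently, a somewhere dense tame subset of a tame manifold has nonempty interior in that manifold.

### 2.3 Relation to finite-precision and circuit bounds

**Table 1.** Lower bounds for deep diagonal networks.

| Result | Arithmetic | Conjecture used | Conclusion |
|---|---|---|---|
| Merrill et al. (2024) | logarithmic precision | $\mathsf{TC}^0\ne\mathsf{NC}^1$ | cannot track nonsolvable groups |
| Sarrof et al. (2024) | finite precision | none | nonnegative gates give only star-free regular languages |
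| Shakerinava et al. (2026) | finite precision | none | $L$ layers track $G$ only if $G^{(L)}=1$ |
| Theorem 4.1 | exact | none | long-run accuracy is at most $1/\lvert G^{(L)}\rvert$ |

### 2.4 Why exact arithmetic needs its own theory

Grazzi et al. (2025) prove that a finite-precision linear recurrent network cannot compute parity if all its transition matrices have nonnegative real eigenvalues. This is false without the precision assumption.

**Proposition 2.1 (Exact arithmetic can add power).** *A two-layer linear recurrent network with tame gates computes parity using only transition matrices with positive eigenvalues.*

*Proof.* Let
$$
C=\begin{pmatrix}1&1\\-4&-3\end{pmatrix},\qquad D(c)=\operatorname{diag}(c,1),\qquad v=(1,-2)^\top,
$$
so that $Cv=-v$. The first layer computes $c_t=16^{\sigma_t}c_{t-1}$ from $c_0=1$. The second layer starts at $v$. It applies $I$ when $\sigma_t=0$, and $D(16c_{t-1})\,C\,D(c_{t-1})^{-1}$ when $\sigma_t=1$. The latter matrix is similar to $D(16)C$, which has trace $13$ and determinant $16$, and hence positive eigenvalues. After $j$ ones the state is $(-1)^j(16^j,-2)^\top$. ∎

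Some restriction on the nonlinearities is also necessary, by the familiar device of storing a lookup table in one real number.

**Proposition 2.2 (An unbounded sine removes all limits).** *One nonnegative coordinate recognizes any binary language if its decoder may evaluate sine on all of $\mathbb R$.*

*Proof.* The recurrence $h_t=2h_{t-1}+\sigma_t$ with $h_0=1$ assigns each word a distinct positive integer. Let $c_N=1$ if word number $N$ is in the language and $c_N=2$ otherwise. Put $a=\sum_{N\ge1}c_N4^{-N}$. Then $\sin(2\pi\,4^{N-1}a)>0$ exactly when $c_N=1$. ∎

## 3 Tame Linear Recurrent Networks

**Definition 3.1 (Tame network).** A tame network has finitely many layers, with states $h^\ell\in\mathbb C^{d_\ell}$, a fixed initial state, and updates
$$
h^\ell_t=A^\ell(\sigma_t,h^{<\ell}_{t-1})\,h^\ell_{t-1}+b^\ell(\sigma_t,h^{<\ell}_{t-1}).
$$
The maps $A^\ell$ and $b^\ell$ are tame. The output is a tame function $\operatorname{dec}$ of the full state, with values in a finite set.

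The network is *diagonal* if every $A^\ell$ is diagonal. A diagonal layer is *nonnegative* if its diagonal entries always lie in $[0,\infty)$. Otherwise it is a *phase layer*.

The current lower states $h_t^{<\ell}$ are tame functions of $(\sigma_t,h_{t-1}^{<\ell})$. The definition therefore includes ordinary stacking, residual connections and feedforward blocks. Matrix states are handled by vectorization. Short convolutions, token shifts and a stored copy of the last token are extra layers with $A=0$, so they are nonnegative. We assume neither stability nor continuity.

The depth bound holds for a larger class of systems.

**Definition 3.2 (Ordered cascade).** An ordered cascade has a fixed initial state, a tame decoder, and a finite list of components. Writing $z$ for the previous state of all earlier components, each component is one of the following:

- a *monotone cell* $y\in\mathbb R$, updated by $y^+=f_\sigma(z,y)$, where $f_\sigma$ is tame and nondecreasing in $y$;
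- a *phase block* $\zeta\in\mathbb T^m$, updated by $\zeta^+=\rho_\sigma(z)\odot\zeta$, where $\rho_\sigma$ is tame with values in $\mathbb T^m$.

**Proposition 3.3 (Phase–decay normal form).** *A diagonal network with $L$ phase layers has the same outputs as an ordered cascade with $L$ phase blocks.*

*Proof.* In a nonnegative layer, the real and imaginary parts of each coordinate are monotone cells.

In a phase layer, write the diagonal as $\alpha_t\odot\rho_t$, with $\alpha_t\ge0$ and $\rho_t$ of unit modulus. Take the phase of a zero entry to be $1$. Define $\zeta_0=\mathbf 1$, $\zeta_t=\rho_t\odot\zeta_{t-1}$ and $y_t=\bar\zeta_t\odot h_t$. Then
$$
y_t=\alpha_t\odot y_{t-1}+\bar\rho_t\odot\bar\zeta_{t-1}\odot b_t .
$$
Thus the layer is one phase block followed by monotone cells. Later layers and the decoder recover $h=\zeta\odot y$ by a tame map. ∎

## 4 Main Depth Theorems

**Theorem 4.1 (Exact accuracy law).** *Let $G$ be a finite group, $\Sigma$ a generating set, and $L\ge0$.*

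*(a) Every ordered cascade with $L$ phase blocks, and hence every diagonal network with $L$ phase layers, satisfies*
$$
\limsup_{T\to\infty}\operatorname{Acc}_T\le\frac1{|G^{(L)}|}.
$$

*(b) Some diagonal network with $L$ layers attains this value, and it tracks $G$ if $G^{(L)}=1$.*

Part (b) is a standard construction, recalled in Appendix A.1. The next three subsections prove part (a).

### 4.1 An order-preserving compactification

Number the scalar coordinates of the cascade $1,\dots,K$. Each takes values in $\mathbb R$ or in $\mathbb T$. Let $Z_k$ be the state space of the first $k$ coordinates, with $Z_0$ a point. A token $\sigma$ acts on each $Z_k$ by a map $\Phi_\sigma$.

Let $\mathcal D_k$ consist of the subsets of $Z_k$ defined by first-order formulas in $+$, $\times$, $<$, the update maps and the level sets of the decoder, with no further parameters. It is a countable Boolean algebra of tame sets. The *profile* of $z\in Z_k$ is
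$$
\operatorname{tp}(z)=(\mathbf 1_D(z))_{D\in\mathcal D_k}\in\{0,1\}^{\mathcal D_k}.
$$
Let $X_k$ be the closure of the set of profiles. It is a compact metrizable space, known in model theory as a space of types. For $x\in X_k$, write $D\in x$ if the coordinate of $x$ indexed by $D$ equals $1$. Membership respects Boolean operations, and finitely many sets belonging to $x$ always have a common element.

The following maps extend continuously to these spaces.

- The update $\Phi_\sigma$ extends by $D\in\Phi_\sigma x\iff\Phi_\sigma^{-1}D\in x$. The projections $X_k\to X_{k-1}$ extend in the same way.
- The decoder extends to $X_K$, because its level sets lie in $\mathcal D_K$.
- Each phase coordinate $\zeta$ and each multiplier $\rho_\sigma$ extends to a map $\hat\zeta$ or $\hat\rho_\sigma$ into a torus. Indeed, preimages of rational boxes lie in $\mathcal D_k$, so convergence of profiles forces convergence of these bounded quantities.

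By continuity, $\hat\zeta(\Phi_\sigma x)=\hat\rho_\sigma(x)\odot\hat\zeta(x)$ for every phase block.

The *base* of $x\in X_k$ is its projection to $X_{k-1}$ if coordinate $k$ is real. If coordinate $k$ is a phase, the base is that projection together with $\hat\zeta_k(x)$.

**Lemma 4.2 (Ordered fibers).** *There is a closed relation $\preceq$ on $X_k$ that is preserved by every $\Phi_\sigma$ and is a total order on each set of points with a common base.*

*Proof.* If coordinate $k$ is real, let $\preceq$ be the closure of
$$
\{(\operatorname{tp}(z,y),\operatorname{tp}(z,y')):y\le y'\}.
$$
If it is a phase, let $\preceq$ be the closure of
$$
\{(\operatorname{tp}(z,y),\operatorname{tp}(z,e^{is}y)):0\le s\le1\}.
$$
Each $\Phi_\sigma$ preserves the displayed set, and therefore its closure. Now fix a base, and let $x,x'$ have this base.

*Comparability.* Enumerate the sets belonging to $x$, and let $D_j$ be the intersection of the first $j$. Define $D'_j$ likewise for $x'$. The projections of $D_j$ and $D'_j$ both belong to the common image of $x$ and $x'$ in $X_{k-1}$, so they intersect. Hence there are points $(z_j,y_j)\in D_j$ and $(z_j,y'_j)\in D'_j$ with the same $z_j$. Their profiles converge to $x$ and $x'$.

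In the phase case $y'_j/y_j\to1$, so $y_j'=e^{is_j}y_j$ with $s_j\to0$. Pass to a subsequence on which $y'_j-y_j$, or $s_j$ in the phase case, has constant weak sign. This gives $x\preceq x'$ or $x'\preceq x$.

*Antisymmetry and transitivity.* In the phase case, choose $c\in\{1,-1\}$ different from the phase specified by the base. Order $\mathbb T$ linearly, counterclockwise from $c$. Near the specified phase, $y\le e^{is}y$ for small $s\ge0$.

In both cases, call $U\in\mathcal D_k$ *upper* if each fiber $\{y:(z,y)\in U\}$ is upward closed. Let $\mathcal U(x)$ be the collection of upper sets belonging to $x$. If $x\preceq x'$, the approximating pairs are eventually ordered, so $\mathcal U(x)\subseteq\mathcal U(x')$.

Given $D\in\mathcal D_k$, let $U_j$ be the set of $(z,y)$ for which there are $y_1<\dots<y_j\le y$ with $(z,y_i)\in D$ exactly when $i$ is odd. Each $U_j$ is upper, and $U_j$ is empty for large $j$ by (T2). Moreover,
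$$
D=\bigcup_{j\text{ odd}}(U_j\setminus U_{j+1}).
$$
So every set in $\mathcal D_k$ is a finite Boolean combination of upper sets, and $\mathcal U(x)$ determines $x$. Together with comparability, this shows that $x\preceq x'$ if and only if $\mathcal U(x)\subseteq\mathcal U(x')$. The relation is therefore a total order. ∎

### 4.2 Two ergodic lemmas

Both lemmas use classical arguments. The first comes from monotone random dynamics (Arnold, 1998), and the second from the theory of compact group extensions (Furstenberg, 1961). In both, $Y$ is a standard Borel space and all maps are Borel.

**Lemma 4.3 (Ordered extensions add no information).** *Let $X$ be a compact metric space with a closed relation $\preceq$. Let $\nu$ be an ergodic invariant probability measure for*
$$
(\xi,x)\mapsto(\Psi\xi,f_\xi x)
$$
*on $Y\times X$, where $\Psi$ is invertible and every $f_\xi$ preserves $\preceq$. Suppose almost every conditional law $\nu_\xi$ is carried by a set on which $\preceq$ is a total order. Then $x$ is almost surely a function of $\xi$.*

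*Proof.* Invariance and invertibility give $\nu_{\Psi\xi}=(f_\xi)_*\nu_\xi$ almost everywhere. Put $q(\xi,x)=\nu_\xi\{x':x'\preceq x\}$. Then $q(\Psi\xi,f_\xi x)\ge q(\xi,x)$. The two sides have the same integral, so $q$ is invariant. By ergodicity it equals a constant $c$ almost everywhere.

Among $j$ independent samples from $\nu_\xi$, one is a maximum. A union bound gives $1\le jc^{j-1}$ for every $j$, so $c=1$. Two independent samples therefore satisfy both $x'\preceq x$ and $x\preceq x'$ almost surely. Hence $\nu_\xi$ is a point mass. ∎

**Lemma 4.4 (A torus removes one derived subgroup).** *Let $\nu$ be an ergodic invariant probability measure for*
$$
(\xi,\zeta,g)\mapsto(\Psi\xi,\ c(\xi)\odot\zeta,\ a(\xi)g)
$$
*on $Y\times\mathbb T^m\times G$. Suppose its $(\xi,g)$-marginal is invariant under $g\mapsto gh$ for all $h$ in a subgroup $H$. Then $\nu$ is invariant under $g\mapsto gh$ for all $h\in[H,H]$.*

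*Proof.* Let $R_h$ denote right multiplication of $g$ by $h$, and let $M_\tau$ denote multiplication of $\zeta$ by $\tau\in\mathbb T^m$. These maps commute with the dynamics, and each $M_\tau$ commutes with all of them. For $h\in H$,
$$
\int M_\tau\nu\,d\tau=\int M_\tau R_h\nu\,d\tau,
$$
because both sides are the $(\xi,g)$-marginal times Haar measure. Both sides are ergodic decompositions. By uniqueness of that decomposition, $R_h\nu=M_{\tau(h)}\nu$ for some $\tau(h)$. Thus
$$
R_hR_{h'}\nu=M_{\tau(h)}M_{\tau(h')}\nu=R_{h'}R_h\nu\qquad(h,h'\in H).
$$
So every commutator of elements of $H$ fixes $\nu$. ∎

### 4.3 Proof of Theorem 4.1(a)

**Passing to a stationary system.** Let $\Omega=\Sigma^{\mathbb Z}$ carry the uniform product measure $\mathbb P$. On the compact space $\Omega\times G\times X_K$, define the continuous map
$$
\Psi(\omega,g,x)=(\operatorname{shift}\omega,\ \omega_1g,\ \Phi_{\omega_1}x).
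$$
The event $E=\{\operatorname{dec}(x)=g\}$ is both open and closed. Let $z_0$ be the initial state and put $\nu_0=\mathbb P\times\delta_1\times\delta_{\operatorname{tp}(z_0)}$. Then
$$
\operatorname{Acc}_T=\Bigl(\frac1T\sum_{t=1}^T\Psi^t_*\nu_0\Bigr)(E).
$$
A weak limit of these averages along a suitable subsequence is invariant, has $\Omega$-marginal $\mathbb P$, and gives $E$ measure $\limsup_T\operatorname{Acc}_T$. Since $\mathbb P$ is ergodic, almost every ergodic component has the same $\Omega$-marginal. Choose such a component $\nu$ with $\nu(E)\ge\limsup_T\operatorname{Acc}_T$.

The $(\omega,g)$-marginal of $\nu$ is invariant and is at most $|G|$ times $\mathbb P\times\operatorname{Unif}(G)$. The latter measure describes a stationary irreducible random walk, so it is ergodic. The two measures therefore coincide.

**Induction along the cascade.** Write $x^{(k)}$ for the projection of $x$ to $X_k$. Let $\hat\zeta^1,\dots,\hat\zeta^L$ be the extended phase blocks, and put
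$$
\xi_\ell=(\omega,\hat\zeta^1(x),\dots,\hat\zeta^\ell(x)).
$$
We prove three statements under $\nu$, for $\ell=0,\dots,L$.

1. The variable $\xi_\ell$ evolves, almost surely, by an invertible Borel map $\Psi_\ell$.
2. The law of $(\xi_\ell,g)$ is invariant under $g\mapsto gh$ for $h\in G^{(\ell)}$.
3. For every coordinate $k$ before phase block $\ell+1$, the variable $x^{(k)}$ is almost surely a function of $\xi_\ell$. When $\ell=L$, this holds for all $k\le K$.

Statements 1 and 2 hold for $\ell=0$.

Statement 1 implies statement 3 by induction on $k$. Suppose $x^{(k-1)}$ is a function of $\xi_\ell$. Then so is the base of $x^{(k)}$, since a phase coordinate before block $\ell+1$ is part of $\xi_\ell$. The pair $(\xi_\ell,x^{(k)})$ is an ergodic factor, with fiber maps $\Phi_{\omega_1}$ over $\Psi_\ell$. Lemmas 4.2 and 4.3 show that $x^{(k)}$ is a function of $\xi_\ell$.

Now assume all three statements for some $\ell<L$. The multiplier $\hat\rho_{\omega_1}$ of block $\ell+1$ depends only on $\omega_1$ and on the coordinates before that block. By statement 3 it equals $c(\xi_\ell)$ for a torus-valued Borel map $c$. Hence $\xi_{\ell+1}$ evolves by
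$$
\Psi_{\ell+1}(\xi,\zeta)=(\Psi_\ell\xi,\ c(\xi)\odot\zeta),
$$
which is invertible. Lemma 4.4, applied to the law of $(\xi_{\ell+1},g)$, gives statement 2 for $\ell+1$.

**Conclusion.** The output $\operatorname{dec}(x)$ is almost surely a function of $\xi_L$. By statement 2, the events $\{\operatorname{dec}(x)=gh\}$ for $h\in G^{(L)}$ have equal probability. They are disjoint, so $\nu(E)\le1/|G^{(L)}|$. ∎

### 4.4 Regular languages

**Corollary 4.5 (Regular languages in exact arithmetic).** *Let $\mathcal L$ be a regular language.*

*(a) A diagonal network with only nonnegative layers recognizes $\mathcal L$ if and only if $\mathcal L$ is star-free.*

*(b) A diagonal network recognizes $\mathcal L$ if and only if every subgroup of its syntactic monoid is solvable. The number of phase layers is at least the derived length of each such subgroup.*

*Proof.* Suppose a cascade with $L$ phase blocks recognizes $\mathcal L$. Let $G$ be a subgroup of the syntactic monoid, with products written in the order of Section 2.1. Choose a word $w_g$ representing each $g\in G$, and treat it as a single token. Composing updates along a word preserves both component types in Definition 3.2.

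Finitely many contexts $(u,v)$ distinguish all elements of the syntactic monoid. For each context, run a copy of the cascade from the state reached on $u$. Let its decoder apply the updates for $v$ and test acceptance, which is a tame operation. Merging corresponding phase blocks of the copies gives a cascade with $L$ phase blocks that tracks $G$. Theorem 4.1 forces $G^{(L)}=1$. For $L=0$ all subgroups are trivial, so $\mathcal L$ is star-free (Schützenberger, 1965).

Conversely, suppose all subgroups are solvable. By Krohn and Rhodes (1965), $\mathcal L$ is recognized by a cascade of identity-reset automata and cyclic counters. No counters are needed if all subgroups are trivial. An identity-reset automaton is one coordinate with gate in $\{0,1\}$, and a counter is one coordinate whose gate is a root of unity. All reachable state sets are finite, so the gates and decoder are finite lookup tables. ∎

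**Remark 4.6 (Nonlinear cells).** The lower bounds use no linearity beyond Proposition 3.3. They remain true if a nonnegative update is followed, inside the recurrence, by a nondecreasing tame map applied to each real coordinate. Examples are $\tanh$, ReLU and rounding to a fixed finite set.

## 5 Rank of a Single Layer

By Theorem 4.1, a nonsolvable group requires transitions that are not diagonal. We now ask how far from diagonal a single layer must be. Throughout this section $\Sigma=G$.

A one-layer network has the form
$$
h_t=A_{\sigma_t}h_{t-1}+b_{\sigma_t},\qquad A_\sigma=\bigoplus_jA_{\sigma,j},
$$
where $j$ indexes the heads. It has *rank at most $r$* if each $A_{\sigma,j}$ is a complex diagonal matrix plus a matrix of rank at most $r$. The same term applies to each layer of a deeper network.

Delta-rule transitions with scalar, channel-wise or complex gates have rank at most one. A product of $r$ such transitions equals the product of their diagonal parts plus a matrix of rank at most $r$. This is the rank-budget theorem of Zhang (2026). The class therefore also contains multi-step layers such as DeltaProduct (Siems et al., 2025).

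Let $r_1(G)$ be the least rank of a one-layer tame network that tracks $G$, over all widths and numbers of heads. Let $\mu(G)$ be the least $d$ such that $G$ is a quotient of a finite subgroup of $GL_d(\mathbb C)$.

**Theorem 5.1 (Width cannot replace rank).** *Let $G$ be a finite nonabelian simple group.*

*(a) A one-layer tame network with arbitrarily many dense heads of width at most $d$ can track $G$ if and only if $d\ge\mu(G)$.*

*(b) The least rank satisfies $\mu(G)/8\le r_1(G)\le\mu(G)-1$.*

### 5.1 Reduction to a finite field

For a word $w=\sigma_1\cdots\sigma_t$, write $A_w=A_{\sigma_t}\cdots A_{\sigma_1}$.

**Lemma 5.2 (Periods come from eigenvalues).** *Suppose a one-layer tame network tracks $G$, and let $u$ be a nonempty word. Let $\mathcal Z\le\mathbb T$ be generated by $\lambda/|\lambda|$ over the nonzero eigenvalues $\lambda$ of $A_u$. If the torsion subgroup of $\mathcal Z$ has order $m$, then $\phi(u)^m=1$.*

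*Proof.* Let $\lambda$ range over these eigenvalues and over $1$, which accounts for the bias. Put $\kappa_\lambda=(\lambda/|\lambda|)^m$. By the Jordan form, for large $j$ the state after $u^{mj}$ is
$$
\sum_\lambda q_\lambda(j)\,|\lambda|^{mj}\kappa_\lambda^{\,j},
$$
where the $q_\lambda$ are vector-valued polynomials.

Let $\mathbb K$ be the closed group generated by the vector $\kappa=(\kappa_\lambda)_\lambda$. Its character group is isomorphic to $\{\zeta^m:\zeta\in\mathcal Z\}$, which is torsion-free. So $\mathbb K$ is a connected torus. It is defined by finitely many monomial equations, and hence is tame. The function
$$
F(s,\tau)=\operatorname{dec}\Bigl(\sum_\lambda q_\lambda(s)|\lambda|^{ms}\tau_\lambda\Bigr),\qquad(s,\tau)\in\mathbb R\times\mathbb K,
$$
is tame. By (T2), it is eventually constant in $s$ for each $\tau$. Thus $\mathbb K$ is covered by the countably many tame sets
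$$
\{\tau:F(s,\tau)=g\text{ for all }s\ge N\},\qquad g\in G,\ N\in\mathbb N.
$$
By Baire's theorem and (T3), one of them contains a nonempty open set $O$.

Since $\mathbb K$ is connected, the positive powers of $\kappa^{|G|}$ are dense in it. So $\kappa^j\in O$ for arbitrarily large $j\equiv0$, and also for arbitrarily large $j\equiv1\pmod{|G|}$. The network gives the same output in both cases. The correct outputs are $1$ and $\phi(u)^m$. ∎

**Lemma 5.3 (One head over a finite field).** *Suppose a one-layer tame network tracks a nonabelian simple group $G$. Then there are a head $j$, a finite field $\mathbb F$ of characteristic $p\nmid2|G|$, and matrices $C_w\in GL_d(\mathbb F)$ indexed by the two-letter words, such that:*

1. *$d$ is at most the width of head $j$;*
2. *$C_w\mapsto\phi(w)$ extends to a homomorphism from $\langle C_w\rangle$ onto $G$;*
3. *$\operatorname{rank}(C_w-C_{w'})\le\operatorname{rank}(A_{w,j}-A_{w',j})$ for all $w,w'$.*

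*Proof.* **Invertible part.** Choose a word $z$ minimizing $\operatorname{rank}A_z$. Appending one letter, we may assume $\phi(z)=1$. Let $V$ be the image of $A_z$, which is a direct sum over the heads. By minimality, $B_w=A_zA_w|_V$ is invertible for every $w$. Write these maps in a basis that respects the heads.

For $u=w_1z\,w_2z\cdots w_kz$, the image of $A_u$ lies in $V$. Its nonzero eigenvalues are therefore those of $B_{w_k}\cdots B_{w_1}$. Also $\phi(u)=\phi(w_k)\cdots\phi(w_1)$.

**Reduction.** Let $R\subset\mathbb C$ be the ring generated by $1/(2|G|)$, the entries of $B_w^{\pm1}$ for two-letter words $w$, and their complex conjugates. Choose a maximal ideal $\mathfrak m$. Since $R$ is finitely generated, $\mathbb F=R/\mathfrak m$ is a finite field, and its characteristic $p$ does not divide $2|G|$.

We claim that $\phi(u)^2=1$ whenever $B=B_{w_k}\cdots B_{w_1}$ and its entrywise conjugate $\bar B$ both reduce to $I$. Choose a prime $\mathfrak M$ above $\mathfrak m$ in the integral closure of $R$ in $\mathbb C$. The eigenvalues of $B$ and $\bar B$ are units there, and they are congruent to $1$ modulo $\mathfrak M$.

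Every element of the group $\mathcal Z$ in Lemma 5.2 has the form $\zeta=\eta/|\eta|$, where $\eta$ is a product of integer powers of eigenvalues of $B$. Hence $\zeta^2=\eta/\bar\eta\equiv1$. A root of unity congruent to $1$ has $p$-power order. Otherwise one of its powers $\varepsilon$ would have prime order $\ell\ne p$, giving $0=1+\varepsilon+\dots+\varepsilon^{\ell-1}\equiv\ell$.

The torsion subgroup of $\mathcal Z$ is cyclic, so its order divides $2p^a$ for some $a$. Lemma 5.2 and $p\nmid|G|$ prove the claim.

Let $\Delta$ be the finite group generated by the triples
$$
(B_w\bmod\mathfrak m,\ \bar B_w\bmod\mathfrak m,\ \phi(w)).
$$
Every element of $\Delta$ is a product of generators without inverses. The last projection $\psi:\Delta\to G$ is onto. By the claim, the normal subgroup $\{g:(I,I,g)\in\Delta\}$ of $G$ has exponent at most two. It is therefore abelian, and so trivial.

**Selecting a head.** Each head gives two projections of $\Delta$, one from $B$ and one from $\bar B$. Let $K_1,K_2,\dots$ be their kernels. We have shown that $\psi(\bigcap_iK_i)=1$, and each $\psi(K_i)$ is $1$ or $G$.

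If two normal subgroups $K,K'$ map onto $G$, then so does $[K,K']\subseteq K\cap K'$. Hence $\psi(K_i)=1$ for some $i$. Let $C_w$ be the image of the generator under that projection. Statements 1 and 2 follow. Statement 3 holds because multiplication by $A_z$, restriction, complex conjugation and reduction do not increase rank. ∎

**Lemma 5.4 (Return to characteristic zero).** *Let $\mathbb F$ be a finite field of characteristic $p\nmid|G|$. If $G$ is a quotient of a subgroup of $GL_d(\mathbb F)$, then $\mu(G)\le d$.*

*Proof.* Take a minimal subgroup $\Gamma$ that still maps onto $G$. The kernel lies in every maximal subgroup of $\Gamma$, and hence in its Frattini subgroup. A finite group and its Frattini quotient have orders with the same prime divisors, so $p\nmid|\Gamma|$. Representations of such a group lift to characteristic zero with the same dimension and kernel (Serre, 1977, §15.5). ∎

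### 5.2 Proof of Theorem 5.1

*Upper bounds.* Let $\Gamma\le GL_{\mu(G)}(\mathbb C)$ be a finite group mapping onto $G$. Let $A_\sigma$ be a lift of $\sigma$, set $b_\sigma=0$, and start from a vector with trivial stabilizer in $\Gamma$. A finite lookup table decodes the state. Subtracting an eigenvalue times $I$ from $A_\sigma$ leaves a matrix of rank at most $\mu(G)-1$.

*Lower bound in (a).* Combine Lemmas 5.3 and 5.4.

*Lower bound in (b).* Suppose the layer has rank at most $r$, and take the matrices $C_w$ of Lemma 5.3. For letters $a,b$, both $A_{ab,j}$ and $A_{ba,j}$ are within rank $2r$ of the same product of diagonal matrices. Hence
$$
\operatorname{rank}(C_{ba}^{-1}C_{ab}-I)\le4r.
$$
The matrix $C_{ba}^{-1}C_{ab}$ maps to the commutator $b^{-1}a^{-1}ba\in G$.

Every finite nonabelian simple group is generated by two elements (Aschbacher and Guralnick, 1984), and all its elements are commutators (Liebeck et al., 2010). So two matrices of the displayed form generate a group $\Gamma$ that maps onto $G$. This group fixes pointwise a subspace $W$ of codimension at most $8r$.

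The kernel of the action of $\Gamma$ on $\mathbb F^d/W$ consists of unipotent matrices. It is therefore a $p$-group and maps trivially to $G$. Thus $G$ is a quotient of a subgroup of $GL_{8r}(\mathbb F)$, and Lemma 5.4 gives $\mu(G)\le8r$. ∎

### 5.3 Consequences for permutation tracking

**Corollary 5.5 (Least rank at every depth).** *For $n\ge73$,*
$$
\frac{n-1}8\le r_1(S_n)\le n-2.
$$
*For $n\ge5$ and any number of layers greater than one, the least rank that tracks $S_n$ is exactly one.*

*Proof.* For $d\ge71$, every finite subgroup of $GL_d(\mathbb C)$ has an abelian normal subgroup of index at most $(d+1)!$ (Collins, 2007). Such a subgroup maps trivially to a nonabelian simple quotient. Hence
$$
n!/2\le(\max\{\mu(A_n),71\}+1)!,
$$
which gives $\mu(A_n)\ge n-1$ for $n\ge73$. A tracker for $S_n$ restricts to a tracker for $A_n$, so Theorem 5.1 gives the lower bound. For the upper bound, use the $(n-1)$-dimensional standard representation and subtract an eigenvalue from each transition.

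At any depth, Theorem 4.1 bounds the long-run accuracy of rank-zero networks by $1/|A_n|$. Appendix A.2 gives a two-layer network of rank one. ∎

## 6 Related Work

**State tracking at bounded precision.** The closest results are those in Table 1. The star-free and derived-length thresholds were found at finite precision by Sarrof et al. (2024) and Shakerinava et al. (2026). We show that these thresholds survive exact arithmetic and determine the optimal accuracy below them. Grazzi et al. (2025) identified the role of negative and complex eigenvalues. Petty et al. (2026) develop a finer hierarchy under explicit datatypes.

**Low-rank transitions.** Siems et al. (2025) give Householder constructions for group word problems, and Peng et al. (2025) give constant-depth constructions of rank one. Howe (2026) and *Pay at the Event* (2026) bound the number of Householder factors when the transitions form a faithful representation. The latter paper notes that this calculation does not cover diagonal gates or general learned classifiers. Theorem 5.1 covers both, as well as biases, singular transitions and infinite state sets. Its commutator estimate uses the rank budget of Zhang (2026).

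**Phases and recurrent cascades.** Absorbing accumulated phases into the inputs and outputs is a known implementation device, used for example in Mamba-3 (Lahoti et al., 2026). Giles et al. (1995) and Knorozova and Ronca (2024) prove limits for cascades of neurons with specific bounded activations. Our cascades allow unbounded states, discontinuous gates and irrational rotations.

**Tame dynamics.** Dynamics on spaces of types was developed by Newelski (2009). The separation of a linear orbit into real exponentials and a compact torus, used in Lemma 5.2, appears in the o-minimal analysis of linear loops by Almagor et al. (2018). The congruence step in Lemma 5.3 adapts the classical construction of neat subgroups (Borel, 1969).

## 7 Limitations and Open Problems

**No explicit failure length.** The theorems concern one network evaluated at growing lengths. A large network can memorize any fixed length, so a quantitative bound must depend on the network. Our compactness argument gives no such rate.

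**Growing precision is a different model.** Rounding to an unbounded grid is not tame. We do not cover networks that exploit such rounding, or whose parameters change with the length. In particular, the results do not separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$.

**The rank bound is worst-case and has a constant gap.** Theorem 5.1 uses the full alphabet $G$ and transitions that depend only on the current token. The exact value of $r_1(S_n)$, and an accuracy law below it, remain open.

**Attention is not covered.** Both proofs need a state of fixed dimension. They do not apply to hybrids with a growing key–value cache.

## References

- S. Almagor, D. Chistikov, J. Ouaknine, J. Worrell (2018). O-minimal invariants for linear loops. *ICALP*.
- L. Arnold (1998). *Random Dynamical Systems*. Springer.
- M. Aschbacher, R. Guralnick (1984). Some applications of the first cohomology group. *J. Algebra* 90.
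- A. Borel (1969). *Introduction aux groupes arithmétiques*. Hermann.
- M. J. Collins (2007). On Jordan's theorem for complex linear groups. *J. Group Theory* 10.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- L. van den Dries, A. Macintyre, D. Marker (1994). The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.* 140.
- H. Furstenberg (1961). Strict ergodicity and transformation of the torus. *Amer. J. Math.* 83.
- C. L. Giles et al. (1995). Constructive learning of recurrent neural networks: limitations of recurrent cascade correlation and a simple solution. *IEEE Trans. Neural Networks* 6.
- R. Grazzi et al. (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*.
- A. Gu, T. Dao (2023). Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- G. L. Howe (2026). The automaton underneath. arXiv:2609.18966.
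- N. A. Knorozova, A. Ronca (2024). On the expressivity of recurrent neural cascades. *AAAI*.
- K. Krohn, J. Rhodes (1965). Algebraic theory of machines I. *Trans. Amer. Math. Soc.* 116.
- A. Lahoti et al. (2026). Mamba-3: Improved sequence modeling using state space principles. *ICLR*.
- M. Liebeck, E. O'Brien, A. Shalev, P. H. Tiep (2010). The Ore conjecture. *J. Eur. Math. Soc.* 12.
- W. Merrill, J. Petty, A. Sabharwal (2024). The illusion of state in state-space models. *ICML*.
- L. Newelski (2009). Topological dynamics of definable group actions. *J. Symbolic Logic* 74.
- *Pay at the Event: Event-Conditioned Recurrent State Tracking and Associative Recall* (2026). arXiv:2612.38664.
- B. Peng et al. (2025). RWKV-7 "Goose" with expressive dynamic state evolution. arXiv:2503.14456.
- J. Petty, W. Merrill, A. Sabharwal (2026). A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094.
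- Y. Sarrof, Y. Veitsman, M. Hahn (2024). The expressive capacity of state space models: a formal language perspective. *NeurIPS*.
- M. P. Schützenberger (1965). On finite monoids having only trivial subgroups. *Information and Control* 8.
- J.-P. Serre (1977). *Linear Representations of Finite Groups*. Springer.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh, S. Chandar (2026). The expressive limits of diagonal SSMs for state-tracking. *ICLR*.
- J. Siems et al. (2025). DeltaProduct: Improving state-tracking in linear RNNs via Householder products. *NeurIPS*.
- P. Speissegger (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508.
- T. Zhang (2026). Semidirect Fourier Delta Attention: Phase-controlled delta memory with constructive chunk-WY kernels. arXiv:2607.11897.

## Appendix A: Matching Constructions

### A.1 Proof of Theorem 4.1(b)

This is the usual cascade along the derived series, as in Shakerinava et al. (2026). Suppose the first $\ell-1$ layers determine the image $q_t$ of the running product in $G/G^{(\ell-1)}$. Fix a section
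$$
s:G/G^{(\ell-1)}\to G/G^{(\ell)},\qquad s(1)=1.
$$
Write the image of the running product in $G/G^{(\ell)}$ as $s(q_t)a_t$. Then $a_t$ lies in the abelian group $G^{(\ell-1)}/G^{(\ell)}$, and
$$
a_t=\bigl(s(q_t)^{-1}\sigma_t\,s(q_{t-1})\bigr)a_{t-1}.
$$
The multiplier lies in the same abelian group and depends only on $(\sigma_t,q_{t-1})$. Embedding that group in a torus makes this one diagonal layer, whose gate is a finite lookup table.

After $L$ layers the network knows the coset modulo $G^{(L)}$, and it outputs a fixed representative of that coset. The time-averaged law of the random walk tends to the uniform law on $G$. The accuracy therefore tends to $1/|G^{(L)}|$. If $G^{(L)}=1$, every output is correct. ∎

### A.2 Two layers of rank one

We adapt the blocking construction of Peng et al. (2025). Give the tokens of $S_n$ distinct codes $c(\sigma)\in\{1,\dots,n!\}$.

The first layer is diagonal and has two coordinates. One stores $e^{2\pi it/n}$. The other starts at zero and follows
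$$
y_t=\frac{y_{t-1}+c(\sigma_t)}{n!+2}.
$$
The first $2n$ digits of $y_t$ in base $n!+2$ are the codes of the last $2n$ tokens. They form a step function of $y_t\in[0,1)$ with finitely many pieces, which is tame. A zero digit is read as the identity.

Split time into blocks of length $n$. Fix a factorization of every permutation into $n$ factors, each a transposition or the identity. Use only identity factors for the identity permutation.

The second layer starts at $(1,2,\dots,n)^\top$. During each block it applies the factors of the previous block's product, one per step. The required factor is determined by the first layer. A transposition acts by $I-(e_i-e_j)(e_i-e_j)^\top$, so the layer has rank one.

The decoder reads the permutation stored in the second layer. It then applies the remaining factors of the previous block, followed by the tokens of the current block, all of which it recovers from the first layer. The result is the running product. ∎
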